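\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\ER}{ERR_{Rec}^c}
\newcommand{\EI}{ERR_{\infty}}

\title{The DMD Paradox Beyond Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Mode Decomposition (DMD) describes a nonlinear flow by a few exponential modes. Cohen, Azencot, Lifshits and Gilboa applied it to gradient flows of convex, absolutely $p$-homogeneous functionals, $1\le p<2$, and found a paradox. If the flow starts at a nonlinear eigenfunction, dense sampling drives the fitting error to zero, but not the reconstruction error. Such data have rank one. We prove the paradox for every nonzero initial condition orthogonal to the kernel of the functional, and for every number of modes $r$ up to the rank of the data. The relative squared reconstruction error is at least $\exp(-Cr/(2-p))$, where $C$ is an absolute constant. For $r$ above a constant multiple of $\log\frac{2}{2-p}$, we construct flows that attain this exponent up to a factor $O(\log\frac{2}{2-p})$. Hence, for fixed $p$, the best constant in the paradox is $e^{-\Theta(r)}$ as $r\to\infty$. If the bound may depend on a coercivity ratio of the flow, it improves to a power of $r$. Decay like a power of $r$ does occur for arbitrarily small perturbations of certain eigenfunctions.
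\end{abstract}

\section{Introduction}
Linear models fitted to snapshots are a common way to expose the structure of a nonlinear process. Dynamic Mode Decomposition (DMD) \cite{Schmid} fits such a model by minimizing a one-step error. The model is then run for many steps, so it is natural to ask what a small one-step error says about the reconstructed flow.

Cohen, Azencot, Lifshits and Gilboa \cite{CALG} studied this question for
\begin{equation}\label{eq:flow}
\psi'\in-\partial R(\psi),\qquad \psi(0)=f,
\end{equation}
where $R$ is convex and absolutely $p$-homogeneous, $1\le p<2$. The total variation and $p$-Laplacian flows are examples. Suppose that $f$ is a nonlinear eigenfunction with a nonzero eigenvalue. The flow then keeps its shape and vanishes at a finite time $T$. Theorem 1 of \cite{CALG}, \emph{the DMD paradox}, states that as the sampling step tends to zero, the fitting error of DMD with one mode tends to zero, while the squared reconstruction error on $[0,T]$ is at least
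\begin{equation}\label{eq:old}
B=\Big[1-\sqrt{1-e^{-\frac{4-p}{2-p}}}\Big]^2\int_0^T\norm{\psi}^2dt .
\end{equation}
The theorem adds that more modes cannot help, since the data have rank one.

Both assertions rely on the closed form of the solution. For a general signal there is no closed form, and many modes are available. The paradox was later interpreted through Koopman theory \cite{CG}, and DMD of the time-rescaled one-dimensional total variation flow was solved in \cite{CBG}. Upper bounds on DMD prediction errors appear in \cite{LT}, and lower bounds on the dimension for measure-preserving systems in \cite{HH}. We know of no earlier extension of \eqref{eq:old} to general data and $r>1$.

\paragraph{Main contributions and structure of paper}
Throughout, $1\le p<2$, the initial condition $f\ne0$ is orthogonal to $\ker R$, and $r$ does not exceed the rank of the data. Errors in this list are squared and relative to $\int\norm\psi^2$.
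\begin{enumerate}
\item The paradox holds for all such $R$, $f$ and $r$. The reconstruction error is at least $e^{-Cr/(2-p)}$, with an absolute constant $C$ (Theorem \ref{th:main}).
\item For fixed $p$ and large $r$, the order $r$ of this exponent is optimal. Its dependence on $p$ is optimal up to a logarithm (Theorem \ref{th:sharp}).
\item In terms of a coercivity ratio $\kappa$ of the flow, we obtain a lower bound that decays only algebraically in $r$ (Theorem \ref{th:coercive}).
\item The second assertion of the original paradox is unstable. For an explicit functional on $\R^r$, arbitrarily small perturbations of an eigenfunction lower the error to $O(r^{-(4-p)/(2-p)})$, for fixed $p$ (Theorem \ref{th:near}).
\end{enumerate}
Sec.~\ref{sec:pre} fixes the setting, Sec.~\ref{sec:main} contains the results, and Sec.~\ref{sec:end} lists what remains open. Two proofs are deferred to the appendices.

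\section{Preliminaries}\label{sec:pre}
We work in $\R^M$ with the Euclidean norm $\norm\cdot$. No constant depends on $M$. The norm and inner product of $L^2(0,\infty)$, for scalar or vector functions, are $\norm\cdot_2$ and $\inp\cdot\cdot_2$. We write
\[
\theta=2-p\in(0,1],\qquad \gamma=\frac{4-p}{2-p}=1+\frac2\theta .
\]

\subsection{Homogeneous gradient flows}
Let $R:\R^M\to[0,\infty)$ be convex, with $R(cv)=|c|^pR(v)$. By \cite{Brezis}, Eq.~\eqref{eq:flow} has a unique solution. It is Lipschitz, and $\frac{d}{dt}R(\psi)=-\norm{\psi'}^2$ almost everywhere. Set
\[
n(t)=\norm{\psi(t)},\qquad E(t)=pR(\psi(t)).
\]
Together with Euler's identity, this gives
\begin{equation}\label{eq:diss}
-\inp{\psi'}{\psi}=E,\qquad (n^2)'=-2E,\qquad E'=-p\norm{\psi'}^2 .
\end{equation}
Almost every time is \emph{regular}, meaning that \eqref{eq:flow} and \eqref{eq:diss} hold there. Integrating \eqref{eq:diss}, we get for all $t,h\ge0$
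\begin{equation}\label{eq:step}
\norm{\psi(t+h)-\psi(t)}^2\le hE(t),\qquad 2hE(t+h)\le n(t)^2 .
\end{equation}
At a regular time, the subgradient inequality at the points $\pm cv$ reads $c|\inp{\psi'(t)}{v}|\le c^pR(v)+(p-1)R(\psi(t))$. Optimizing over $c>0$ yields
\begin{equation}\label{eq:holder}
|\inp{\psi'(t)}{v}|\le E(t)^{1-1/p}\,(pR(v))^{1/p},\qquad v\in\R^M .
\end{equation}

\paragraph{Standing assumption} We assume that $f\neq0$ is orthogonal to the subspace $\ker R=\{R=0\}$. For the Neumann $p$-Laplacian, this means that the mean has been subtracted.

By \eqref{eq:holder}, $\psi$ stays orthogonal to $\ker R$. By compactness, the number $\Lambda=\inf\{E(t)/n(t)^p:n(t)>0\}$ is therefore positive. Since $(n^\theta)'=-\theta E/n^p$, the flow first vanishes at a finite time $T$, and
\begin{equation}\label{eq:ext}
n(t)\ge\big(\theta\Lambda(T-t)\big)^{1/\theta},\qquad 0\le t\le T .
\end{equation}
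This argument is from \cite{BB}. If $f$ is an eigenfunction, $\lambda f\in-\partial R(f)$ with $\lambda<0$, then
\begin{equation}\label{eq:profile}
\psi(t)=\big[(1+\theta\lambda t)^+\big]^{1/\theta}f,\qquad \norm\psi_2^2=\frac{\norm f^2}{|\lambda|(4-p)} ;
\end{equation}
see \cite{BB,CALG}. In general we put $W=\norm\psi_2^2$. The \emph{rank of the flow} is the dimension of the span of its values.

\subsection{Dynamic Mode Decomposition}
Let $dt=T/N$ and $\psi_k=\psi(k\,dt)$. Let $U_r$ contain $r$ leading left singular vectors of $[\psi_0\cdots\psi_{N-1}]$. DMD forms
\[
X=U_r^\top[\psi_0\cdots\psi_{N-1}],\quad Y=U_r^\top[\psi_1\cdots\psi_N],\quad F=YX^\top(XX^\top)^{-1}.
\]
The matrix $F$ minimizes $\norm{Y-FX}_{\mathcal F}^2$, and the minimum is the fitting error $ERR_{DMD}$. The reconstruction is $\tilde\psi_k=U_rF^kU_r^\top f$. If $r$ exceeds the rank of the flow, $F$ is undefined.

A \emph{linear model of order $r$} is any curve $y(t)=\Phi e^{tA}b$ with $\Phi\in\R^{M\times r}$, $A\in\R^{r\times r}$ and $b\in\R^r$. Its errors are
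\[
\ER(y)=\int_0^T\norm{\psi-y}^2dt,\qquad \EI(y)=\int_0^\infty\norm{\psi-y}^2dt .
\]
The first is the error bounded in \cite{CALG}. The second also counts what the model predicts after extinction.

\section{DMD for general initial conditions}\label{sec:main}
We first show that DMD cannot have a small error on $[0,T]$ unless its error on $[0,\infty)$ is small too. We then bound the latter from below for all linear models, and examine how sharp the result is.

\subsection{The time-continuous limit}
For a Lipschitz curve $x:[0,\infty)\to\R^r$ with bounded support and linearly independent components, define
\begin{equation}\label{eq:GL}
G=\int_0^\infty xx^\top dt,\qquad L=\Big(\int_0^\infty x'x^\top dt\Big)G^{-1},\qquad \tilde x(t)=e^{tL}x(0).
\end{equation}

\begin{lemma}[Dense sampling]\label{lem:limit}
Let $r$ be at most the rank of the flow. Then $F$ is defined for large $N$, and $ERR_{DMD}\le R(f)\,dt$. Every sequence $N\to\infty$ has a subsequence along which $\tilde\psi_{\lfloor t/dt\rfloor}$ converges uniformly on $[0,T]$ to $\tilde\psi=U\tilde x$. Here $U$ consists of $r$ orthonormal leading eigenvectors of $\int\psi\psi^\top dt$, and $x=U^\top\psi$ in \eqref{eq:GL}.
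\end{lemma}
\begin{proof}
Comparing $F$ with the identity matrix gives
\[
ERR_{DMD}\le\sum_k\norm{\psi_{k+1}-\psi_k}^2\le dt\,\norm{\psi'}_2^2=R(f)\,dt .
\]
The matrices $dt\sum_k\psi_k\psi_k^\top$ converge to $\int\psi\psi^\top dt$, which has rank at least $r$. Thus $XX^\top$ is invertible for large $N$, and $U_r\to U$ along a subsequence. Along it, $dt\,XX^\top\to G$ and $(Y-X)X^\top\to\int x'x^\top dt$. Hence $(F-I)/dt\to L$, and $F^{\lfloor t/dt\rfloor}\to e^{tL}$ uniformly on $[0,T]$.
\end{proof}

From now on $\tilde\psi$ denotes any such limit. It is a linear model of order $r$. The next lemma uses the Lyapunov argument by which zero padding ensures stability in system identification \cite{Mac}. Here extinction supplies the zeros.

\begin{lemma}[Energy inequality]\label{lem:energy}
In \eqref{eq:GL} we have $\int_0^\infty\tilde x\tilde x^\top dt\preceq G$. Consequently,
\begin{equation}\label{eq:transfer}
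\EI(\tilde\psi)\le2\inp{\psi}{\psi-\tilde\psi}_2\le2\sqrt{W\cdot\ER(\tilde\psi)} .
\end{equation}
\end{lemma}
\begin{proof}
Since $x$ has bounded support,
\begin{equation}\label{eq:lyap}
LG+GL^\top=\int_0^\infty(xx^\top)'dt=-x(0)x(0)^\top .
\end{equation}
The derivative of the positive definite matrix $e^{tL}Ge^{tL^\top}$ is therefore $-\tilde x\tilde x^\top$. Integration proves the first claim. Taking traces gives $\norm{\tilde\psi}_2^2\le\operatorname{tr}G\le W$, so $\EI(\tilde\psi)\le2W-2\inp\psi{\tilde\psi}_2$. The last inequality in \eqref{eq:transfer} is Cauchy--Schwarz on $[0,T]$.
\end{proof}

\subsection{Dimensionality vs.\ error -- the general paradox}
The time shifts of a linear model of order $r$ span at most $r$ dimensions. This is the basis of the classical Hankel lower bounds in rational approximation \cite{GLP,BCQ}. To use it without a formula for $\psi$, we pair the velocities of the flow with its increments. At suitable times, the resulting matrix is diagonally dominant. Set
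\begin{equation}\label{eq:m}
g=\lceil20/\theta\rceil,\qquad m=2rg+2,\qquad\text{so that}\quad 40r+2\le m\le44r/\theta .
\end{equation}

\begin{lemma}[Error on one range of scales]\label{lem:local}
Suppose that $n(1)=1$, $n(1/2)\le3$ and $n(2^{2m+2})\le2^{-m}$. Then every linear model $y$ of order $r$ satisfies
\[
\int_1^{2^{4m+3}}\norm{\psi-y}^2dt\ge2^{-16m-8}.
\]
\end{lemma}
\begin{proof}
\emph{Choice of times.} Let $t_*\in(1,2^{2m+2})$ satisfy $n(t_*)=2^{1-m}$. By \eqref{eq:step}, $E(1)\le9$. By \eqref{eq:diss},
\[
3\cdot4^{-m}\le n(t_*)^2-n(2^{2m+2})^2\le2^{2m+3}E(t_*).
\]
Thus, on $[1,t_*]$,
\begin{equation}\label{eq:range}
2^{1-m}\le n\le1,\qquad \tfrac38\,2^{-4m}\le E\le9 .
\end{equation}
The function $\ell=-\log_2n$ is a $C^1$ change of variable from $[1,t_*]$ onto $[0,m-1]$. Let $q=\norm{\psi'}n/E$. By \eqref{eq:diss}, almost everywhere
\[
q\ge1,\qquad -\frac{d}{d\ell}\log_2E=pq^2 .
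\]
Hence $\int q^2d\ell\le\log_2(24\cdot2^{4m})\le5(m-1)$, and so $\int(q^2-1)d\ell\le4(m-1)$. The regular times with $q\le3$ therefore have $\ell$-measure at least $(m-1)/2>rg$. A set of measure greater than $rg$ meets some residue class modulo $g$ in at least $r+1$ points.

We obtain regular times $t_0<\dots<t_r$ in $[1,t_*]$ with $q(t_i)\le3$ and $\ell(t_{i+1})-\ell(t_i)\ge g$. Write $E_i=E(t_i)$ and $n_i=n(t_i)$. Since $q\ge1$, for $j>i$ we have $E_j/E_i\le2^{-pg(j-i)}$, and thus
\begin{equation}\label{eq:sep}
(E_j/E_i)^{1/p-1/2}\le2^{-g\theta(j-i)/2}\le2^{-10(j-i)} .
\end{equation}

\emph{The matrix.} Put $\zeta_i=-\psi'(t_i)$ and $h_i=2n_i^2/E_i$. For a curve $u$, define
\[
H(u)_{ij}=32^{\,j-i}\,\frac{\inp{\zeta_i}{u(t_j)-u(t_j+h_i)}}{\sqrt{E_iE_j}},\qquad0\le i,j\le r .
\]
By \eqref{eq:step}, $E(t_i+h_i)\le E_i/4$. Then \eqref{eq:diss} and \eqref{eq:holder} give
\[
H(\psi)_{ii}\ge1-4^{-1/p}\ge\tfrac12 .
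\]
For $j>i$, \eqref{eq:holder}, the monotonicity of $E$ and \eqref{eq:sep} give
\[
|H(\psi)_{ij}|\le2\cdot32^{\,j-i}(E_j/E_i)^{1/p-1/2}\le2\cdot32^{-(j-i)} .
\]
For $j<i$, the first inequality in \eqref{eq:step} gives
\[
|H(\psi)_{ij}|\le32^{\,j-i}\norm{\zeta_i}\sqrt{h_i/E_i}=32^{\,j-i}\sqrt2\,q(t_i)\le5\cdot32^{-(i-j)} .
\]
In each row, the absolute values off the diagonal sum to at most $7/31<1/4$.

Now let $\bar y=\Phi e^{tA}\bar b$ be any linear model of order $r$. Then
\[
H(\bar y)_{ij}=\big[32^{-i}E_i^{-1/2}\zeta_i^\top\Phi(I-e^{h_iA})\big]\big[32^jE_j^{-1/2}e^{t_jA}\bar b\big].
\]
This matrix has rank at most $r$, so it is not strictly diagonally dominant. Some row of $H(\psi-\bar y)$ must therefore have absolute sum at least $1/4$.

Let $\delta$ be the maximum of $\norm{\psi-\bar y}$ over the times $t_j$ and $t_j+h_i$. By \eqref{eq:range}, $\norm{\zeta_i}E_i^{-1/2}=q(t_i)E_i^{1/2}/n_i\le9\cdot2^{m-1}$ and $E_j^{-1/2}\le2^{2m+1}$. Hence $\frac14\le18(r+1)32^r2^{3m}\delta$. Since $72(r+1)32^r\le2^m$, we conclude that $\delta\ge2^{-4m}$.

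\emph{Averaging.} Apply this to $\bar y(t)=\eta^{-1}\int_0^\eta y(t+s)ds$, with $\sqrt\eta=2^{-4m}/6$. This is again a linear model of order $r$. By \eqref{eq:range}, $h_i\le\frac{16}3\,2^{4m}$, so $t_j+h_i+\eta\le2^{4m+3}$. Let $\varepsilon^2$ be the integral in the statement. From \eqref{eq:step} and Cauchy--Schwarz,
\[
2^{-4m}\le\delta\le3\sqrt\eta+\varepsilon/\sqrt\eta .
\]
Therefore $\varepsilon\ge2^{-8m}/12$, which proves the lemma.
\end{proof}

\begin{theorem}[The general DMD paradox]\label{th:main}
Let $R$ be convex and absolutely $p$-homogeneous on $\R^M$, $1\le p<2$, and let $0\ne f\perp\ker R$.
\begin{enumerate}
\item For every $r\ge1$, every linear model $y$ of order $r$ satisfies
\[
\EI(y)\ge2\cdot2^{-750\,r/(2-p)}\,W .
\]
\item Let $r\ge1$ be at most the rank of the flow. As $N\to\infty$, $ERR_{DMD}\to0$, whereas every limit $\tilde\psi$ of the DMD reconstructions satisfies
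\[
\ER(\tilde\psi)\ge2^{-1500\,r/(2-p)}\,W .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. For $j\in\mathbb Z$ let $b_j=2^jn(2^j)^2$. Since $n$ is bounded, nonincreasing and eventually zero, $W\le\sum_jb_j<\infty$. Call an index $j$ with $b_j>0$ \emph{good} if
\[
n(2^{j-1})\le3n(2^j)\quad\text{and}\quad n(2^{j+2m+2})\le2^{-m}n(2^j).
\]
If the first condition fails, then $b_j<\frac29b_{j-1}$. If the second fails, then $b_j<\frac14b_{j+2m+2}$. Hence
\[
\sum_{j\text{ good}}b_j\ge\Big(1-\frac29-\frac14\Big)\sum_jb_j\ge\frac W2 .
\]
For good $j$, the curve $\psi(2^jt)/n(2^j)$ is the gradient flow of a positive multiple of $R$, and it satisfies the hypotheses of Lemma \ref{lem:local}. Undoing the scaling,
\[
\int_{2^j}^{2^{j+4m+3}}\norm{\psi-y}^2dt\ge2^{-16m-8}b_j .
\]
Almost every time lies in at most $4m+3$ of these intervals. Summing,
\[
\EI(y)\ge\frac{2^{-16m-9}}{4m+3}\,W\ge2\cdot2^{-17m}W .
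\]
By \eqref{eq:m}, $17m\le750r/\theta$.

2. The fitting error tends to zero by Lemma \ref{lem:limit}. By \eqref{eq:transfer}, $\ER(\tilde\psi)\ge\EI(\tilde\psi)^2/(4W)$. Now apply part 1.
\end{proof}

\begin{remark}[Comparison with the eigenfunction case]
The ratio $B/W$ in \eqref{eq:old} lies between $e^{-2\gamma}/4$ and $e^{-2\gamma}$. For $r=1$, Theorem \ref{th:main} thus extends the form $e^{-O(1/(2-p))}$ of that bound to general data. We have not optimized the numerical constant, and for eigenfunctions \eqref{eq:old} is numerically better.
\end{remark}

\begin{remark}[The kernel]
The assumption $f\perp\ker R$ cannot be dropped. For $R(v)=|v_1|$ and $f=(1,1)$, the flow is $(1-t,1)$ until it stops at $t=1$. DMD with $r=2$ reproduces it exactly on $[0,1]$.
\end{remark}

\begin{remark}[Symmetric DMD]
The S-DMD matrix of \cite{CALG} is the symmetric solution of $FXX^\top+XX^\top F=XY^\top+YX^\top$. Subtract $2XX^\top$ from both sides and pass to the limit as in Lemma \ref{lem:limit}. Then $(F-I)/dt$ tends to the symmetric solution of \eqref{eq:lyap}. Lemma \ref{lem:energy} uses no other property of $L$, so the lower bound on $\ER$ holds for S-DMD as well.
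\end{remark}

\subsection{Flows that attain the exponential rate}
In this subsection $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $1\le p<2$, $\theta=2-p$ and $r\ge C\log(2/\theta)$. There are $M\le Cr\log(2/\theta)$, a norm $\nu$ on $\R^M$ and a vector $f$ such that the flow of $R=\nu^p/p$ has rank greater than $r$, and DMD with $r$ modes satisfies
\[
\ER(\tilde\psi)\le\EI(\tilde\psi)\le\exp\Big(-\frac{c\,r}{\theta\log(2/\theta)}\Big)W .
\]
\end{theorem}

We choose the trajectory first and then find its functional. Convex functions were built from prescribed curves in \cite{DL}. Here the function must also be homogeneous, and the curve will be a sum of linear spirals with dyadic decay rates. Put
\[
\sigma=\sqrt{\theta/p}\in(0,1],\qquad K=\sigma^{-2}\ge1/\theta,\qquad\beta=1+K/2,
\]
\[
\chi_\infty(z)=e^{-z^2/2},\qquad\Omega(z)=\min\{z^2,1\}+\sigma^2z^2 .
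\]

\begin{lemma}[Frequencies]\label{lem:freq}
For $\eta\in(0,1)$ there are $k\le C(\eta)\log(2/\sigma)$ real numbers $\xi_l$, with $\frac1k\sum_l\xi_l^2=1$, such that $\chi(z)=\frac1k\sum_l\cos(\xi_lz)$ satisfies
\[
|\chi(z)-\chi_\infty(z)|+|\chi'(z)-\chi_\infty'(z)|\le\eta\,\Omega(z),\qquad z\in\R .
\]
\end{lemma}
The proof is given in Appendix \ref{app:freq}. We use the lemma with
\[
\eta=\frac1{16(1+C_0)},\qquad C_0=\sum_{i\ge1}32^i\big(2^ie^{1-2^i}\big)^{1/2}<\infty ,
\]
so that $k\le C\log(2/\theta)$. Identify $\R^M$ with $(\mathbb C^k)^{r+1}$, equipped with the real inner product. With $a_j=2^{-j}$, define
\[
\varphi_{j,l}(t)=k^{-1/2}a_j^{(\beta+1)/2}\exp\big(-a_j(1-\mathrm i\sigma\xi_l)t\big),\qquad0\le j\le r,\quad1\le l\le k .
\]
Then $\varphi'=A\varphi$, where $\inp{Av}v\le0$ for all $v$ and $\norm A\le1+\sigma\sqrt k\le C$. Set
\[
S=K2^{r-1},\qquad\mathcal E_j(t)=a_j^{\beta+2}e^{-2a_jt},\qquad\mathcal E=\sum_j\mathcal E_j=-\inp{\varphi'}\varphi .
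\]

\begin{lemma}[A homogeneous flow with a long linear phase]\label{lem:realize}
There is a norm $\nu$ such that $\varphi$ is the gradient flow of $R=\nu^p/p$ on $[0,S]$, with $pR(\varphi)=\mathcal E$ there. Moreover, $\varphi(S)$ is an eigenfunction, with $\lambda=-\mathcal E(S)/\norm{\varphi(S)}^2$.
\end{lemma}
\begin{proof}
We first verify the necessary condition \eqref{eq:holder} along the curve:
\begin{equation}\label{eq:key}
|\inp{\varphi'(t)}{\varphi(s)}|\le\mathcal E(t)^{1-1/p}\mathcal E(s)^{1/p},\qquad s,t\in[0,S].
\end{equation}
Let $w_j=a_j^{\beta+2}e^{-a_j(t+s)}$ and $z_j=\sigma a_j(t-s)$. Using $\sigma^2=2/p-1$, we compute
\[
-\inp{\varphi'(t)}{\varphi(s)}=\sum_jw_j(\chi-\sigma\chi')(z_j),\qquad
\mathcal E_j(t)^{1-1/p}\mathcal E_j(s)^{1/p}=w_je^{\sigma z_j}.
\]
Define
\[
\Delta(z)=e^{\sigma z}-|(\chi_\infty-\sigma\chi_\infty')(z)|=e^{\sigma z}-|1+\sigma z|e^{-z^2/2}.
\]
The inequality $u^2\le e^{u^2-1}$, at $u=1+\sigma z$, shows that $\Delta\ge0$. If $|\sigma z|\le1$, then $0\le1+\sigma z\le e^{\sigma z}$, so
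\begin{equation}\label{eq:slack}
\Delta(z)\ge e^{-1}(1-e^{-z^2/2})\ge\tfrac18\min\{z^2,1\}\ge\tfrac1{16}\Omega(z).
\end{equation}

Let $J$ be the smallest index with $a_J(t+s)\le K$. It exists because $t+s\le K2^r$. For $j\ge J$ we have $|\sigma z_j|\le1$, and \eqref{eq:slack} applies. If $j=J-i\ge0$ with $i\ge1$, then $a_J(t+s)>K/2$, and hence
\[
\frac{w_j}{w_J}\le8^i\big(2^ie^{1-2^i}\big)^{K/2}\le8^i\big(2^ie^{1-2^i}\big)^{1/2},\qquad\Omega(z_j)\le4^i\Omega(z_J).
\]
It follows that
\[
\eta\sum_jw_j\Omega(z_j)\le\eta(1+C_0)\sum_{j\ge J}w_j\Omega(z_j)\le\sum_jw_j\Delta(z_j).
\]
By Lemma \ref{lem:freq}, the left side of \eqref{eq:key} is at most
\[
\sum_jw_j\big(e^{\sigma z_j}-\Delta(z_j)+\eta\Omega(z_j)\big)\le\sum_j\mathcal E_j(t)^{1-1/p}\mathcal E_j(s)^{1/p}.
\]
H\"older's inequality now gives \eqref{eq:key}.

Next, $\norm{\varphi'}^2=(1+\sigma^2)\sum_ja_j\mathcal E_j=-\mathcal E'/p$. The quotient $\rho=\mathcal E^{1/p}/\norm\varphi$ is therefore nonincreasing, since by Cauchy--Schwarz
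\[
(\log\rho)'=-\norm{\varphi'}^2/\mathcal E+\mathcal E/\norm\varphi^2\le0 .
\]
Put $\zeta(t)=-\mathcal E(t)^{1/p-1}\varphi'(t)$ and define the norm
\[
\nu(v)=\max\Big\{\max_{0\le t\le S}|\inp{\zeta(t)}v|,\ \rho(S)\norm v\Big\}.
\]
For $s\le S$, \eqref{eq:key} and the monotonicity of $\rho$ give $\nu(\varphi(s))=\mathcal E(s)^{1/p}=\inp{\zeta(s)}{\varphi(s)}$. Thus $\zeta(s)\in\partial\nu(\varphi(s))$, and
\[
-\varphi'(s)=\nu(\varphi(s))^{p-1}\zeta(s)\in\partial R(\varphi(s)).
\]
At $v=\varphi(S)$ the second term of the maximum is also active. Hence $\rho(S)\varphi(S)/\norm{\varphi(S)}\in\partial\nu(\varphi(S))$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take $\nu$ from Lemma \ref{lem:realize} and $f=\varphi(0)$. Then $\psi=\varphi$ on $[0,S]$, and afterwards $\psi$ decays as in \eqref{eq:profile}. The functions $\operatorname{Re}\varphi_{j,1}$ have distinct decay rates, so they are linearly independent and the rank exceeds $r$. Also $W\ge\int_0^1e^{-2t}dt\ge1/3$.

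\emph{Tails.} Let $\Theta(\tau)=\int_\tau^\infty\norm\varphi^2dt=\frac12\sum_ja_j^\beta e^{-2a_j\tau}$. For an integer $u\ge0$,
\begin{equation}\label{eq:tail}
\Theta(K2^{u-1})\le2^{-u\beta}\sum_{i\in\mathbb Z}2^i\big(2^{i/2}e^{-2^i}\big)^K\le C2^{-u\beta},
\end{equation}
because $K\ge1$ and $2^{i/2}e^{-2^i}\le1$. By Cauchy--Schwarz, $\norm\varphi^4\le2\Theta\mathcal E$. Thus \eqref{eq:profile} and \eqref{eq:diss} give
\[
\int_S^\infty\norm\psi^2dt=\frac{\norm{\varphi(S)}^4}{(4-p)\mathcal E(S)}\le\Theta(S),\qquad
\int_S^\infty\norm{\psi'}^2dt=\frac{\mathcal E(S)}p\le2\Theta(S).
\]
In particular $\norm{\psi'-A\psi}_2^2\le C2^{-r\beta}$, and $\int_\tau^\infty\norm\psi^2dt\le\Theta(\tau)$ for $\tau\le S$.

\emph{Dimensionality reduction.} Let $u=\lfloor r/(8k)\rfloor$. The blocks $j<4u$ span at most $r$ real dimensions. The energy of $\psi$ in the other blocks is at most $\frac12\sum_{j\ge4u}a_j^\beta+\Theta(S)$. Since $U$ spans an optimal subspace of dimension $r$,
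\[
\norm{(I-UU^\top)\psi}_2\le C2^{-2u\beta}.
\]

\emph{Reconstruction.} We compare $L$ with the Galerkin matrix $A_r=U^\top AU$, as in the error analysis of proper orthogonal decomposition \cite{KV}. The residual
\[
w=x'-A_rx=U^\top(\psi'-A\psi)+U^\top A(I-UU^\top)\psi
\]
satisfies $\norm w_2\le C2^{-2u\beta}$. Let $D=L-A_r=(\int wx^\top dt)G^{-1}$. Componentwise, $Dx$ is the orthogonal projection of $w$ onto the span of the components of $x$. With Lemma \ref{lem:energy}, this gives
\[
\norm{D\tilde x}_2^2\le\operatorname{tr}(DGD^\top)=\norm{Dx}_2^2\le\norm w_2^2 .
\]
Now $(x-\tilde x)'=A_r(x-\tilde x)+w-D\tilde x$, and $e^{tA_r}$ is a contraction. Hence $\norm{x(t)-\tilde x(t)}\le2\sqrt t\,\norm w_2$. For $\tau=K2^{u-1}\le S$ we obtain
\[
\varepsilon:=\Big(\int_0^\tau\norm{\psi-\tilde\psi}^2dt\Big)^{1/2}\le C(1+\tau)2^{-2u\beta}\le CK2^{-u\beta}.
\]
Splitting the inner product in \eqref{eq:transfer} at $\tau$ gives $\EI\le2\sqrt W\varepsilon+2\sqrt{\Theta(\tau)\EI}$. Therefore
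\[
\EI(\tilde\psi)\le4\sqrt W\varepsilon+4\Theta(\tau)\le CK2^{-uK/2}\,W .
\]
The hypothesis on $r$ makes $u$ larger than a suitable absolute constant. The right side is then at most $2^{-uK/4}W$, and $u\ge r/(16k)$. The bounds $K\ge1/\theta$ and $k\le C\log(2/\theta)$ finish the proof.
\end{proof}

Theorems \ref{th:main} and \ref{th:sharp} together give the following.

\begin{corollary}[The best constant in the paradox]
For $1\le p<2$, let $B_r(p)$ be the infimum of $\ER(\tilde\psi)/W$ over all $M$, $R$, $f$ and $\tilde\psi$ in part 2 of Theorem \ref{th:main}. For $r\ge C\log\frac2{2-p}$,
\[
\frac{c\,r}{(2-p)\log\frac2{2-p}}\le\log\frac1{B_r(p)}\le\frac{Cr}{2-p}.
\]
\end{corollary}

\subsection{Coercivity and algebraic rates}
The bound of Theorem \ref{th:main} is the same for all functionals. For a given flow one can also use the way it vanishes. Define the \emph{coercivity ratio}
\[
\kappa=\frac{W}{\int_0^T(\theta\Lambda s)^{2/\theta}ds}.
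\]
By \eqref{eq:ext}, $\kappa\ge1$, with equality for eigenfunctions. Any Poincar\'e inequality $pR(v)\ge\Lambda_0\norm v^p$ on $(\ker R)^\perp$ gives $\Lambda\ge\Lambda_0$, and so bounds $\kappa$ in terms of $W$ and $T$.

\begin{theorem}[Algebraic lower bound]\label{th:coercive}
Under the assumptions of Theorem \ref{th:main}, every linear model $y$ of order $r$, and every DMD limit $\tilde\psi$ with $r$ modes, satisfy
\[
\EI(y)\ge\frac{W}{2\kappa\,\big(4r\log_2(8\kappa r)\big)^{\gamma}},\qquad
\ER(\tilde\psi)\ge\frac{W}{16\kappa^2\big(4r\log_2(8\kappa r)\big)^{2\gamma}} .
\]
\end{theorem}
\begin{proof}
Let $l=\lceil\log_2(2\kappa r)\rceil$, $d=r(1+l)$ and $h=T/d$. Consider the Gram matrix in $L^2(0,\infty)$ of the shifts $\psi(\cdot+jh)$, $0\le j<d$. On $[T-(j+1)h,T-jh]$, all shifts with index greater than $j$ vanish. By \eqref{eq:ext}, the squared distance of the $j$th shift from their span is at least
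\[
\int_{T-h}^Tn^2dt\ge w:=\frac W{\kappa d^\gamma}.
\]
So the determinant is at least $w^d$, while the trace is at most $dW$.

The corresponding shifts of $y$ span at most $r$ dimensions. By the Eckart--Young theorem, the $d-r$ smallest eigenvalues of the Gram matrix sum to at most $d\cdot\EI(y)$. Apply the arithmetic--geometric mean inequality to these eigenvalues and, separately, to the $r$ largest. With $s=r/d$,
\[
w\le\Big(\frac Ws\Big)^s\Big(\frac{\EI(y)}{1-s}\Big)^{1-s}\le2W^s\EI(y)^{1-s}.
\]
Hence $\EI(y)/W\ge(2\kappa d^\gamma)^{-1-1/l}$. Since $2\kappa d^\gamma\le(2\kappa r)^\gamma(1+l)^\gamma\le4^{l\gamma}$ and $d\le r\log_2(8\kappa r)$, the first bound follows. The second follows from \eqref{eq:transfer}.
\end{proof}

The next result shows that the exponent $\gamma$ in the first bound cannot be lowered. It also rules out a bound on $\ER/W$ that is positive and independent of $r$, even for data arbitrarily close to an eigenfunction.

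\begin{theorem}[Perturbed eigenfunctions]\label{th:near}
For $1\le p<2$ there is a constant $C_p$ such that the following hold for all $r\ge1$.
\begin{enumerate}
\item Every eigenfunction flow \eqref{eq:profile} has a linear model $y$ of order $r$ with $\EI(y)\le C_pr^{-\gamma}W$.
\item On $\R^r$ let
\[
R(v)=\frac1p\Big(\sum_{j=0}^{r-1}(1+j\theta)v_j^2\Big)^{p/2},\qquad f_\epsilon=(1,\epsilon,\dots,\epsilon).
\]
Then $f_0$ is an eigenfunction, and for $\epsilon>0$ the flow has rank $r$. As $\epsilon\to0^+$ we have $\kappa\to1$, and DMD with $r$ modes satisfies
\[
\limsup_{\epsilon\to0^+}\ \ER(\tilde\psi)/W\le C_pr^{-\gamma}.
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{app:near}.

\section{Conclusion and future work}\label{sec:end}
For $1\le p<2$ and data orthogonal to the kernel, convexity and homogeneity alone force the DMD paradox. For fixed $p$, the smallest relative error over all such flows is $e^{-\Theta(r)}$ as $r\to\infty$. When the coercivity ratio is bounded, the error decays at most algebraically.

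Two gaps remain. The exponents in Theorems \ref{th:main} and \ref{th:sharp} differ by a factor of order $\log\frac2{2-p}$, which matters as $p\to2$. For $\kappa$ below a fixed bound greater than one, Theorems \ref{th:coercive} and \ref{th:near} identify the optimal exponent $\gamma$ of $\EI$ over linear models. For the DMD error on $[0,T]$, they only place the optimal exponent between $\gamma$ and $2\gamma$.

\medskip
\noindent\textbf{List of Symbols}

\smallskip
\noindent\begin{tabular}{ll}
$\theta,\ \gamma$ & $2-p$ and $(4-p)/(2-p)$\\
$n,\ E$ & $\norm\psi$ and $pR(\psi)$\\
$T,\ W$ & Extinction time and $\int_0^T\norm\psi^2dt$\\
$U,\ G,\ L$ & Limiting DMD basis, Gram matrix and generator\\
$\ER,\ \EI$ & Squared errors on $[0,T]$ and on $[0,\infty)$\\
$\Lambda,\ \kappa$ & Infimum of $E/n^p$, and coercivity ratio
\end{tabular}

\appendix
\section{Proof of Lemma \ref{lem:freq}}\label{app:freq}
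We use random Fourier features \cite{RR}. Put $z_0=\eta/4$ and $Z=2/(\sigma\sqrt\eta)$. Let $\delta>0$ be small, depending only on $\eta$. Draw $k$ independent standard Gaussians $\xi_l$, form $\chi$, and let $m_2,m_4$ be the empirical second and fourth moments.

For fixed $z$, both $(\chi-\chi_\infty)(z)$ and $(\chi'-\chi_\infty')(z)$ are means of $k$ independent centered variables, whose sub-Gaussian norms are bounded by an absolute constant. Each exceeds $\delta$ in modulus with probability at most $2e^{-ck\delta^2}$. Take a union bound over a $\delta$-net of $[-2Z,2Z]$, and apply Chebyshev's inequality to the moments. For some $k\le C(\eta)\log(2/\sigma)$ there is then a sample with $|m_2-1|\le\delta$, $m_4\le4$, and both deviations at most $\delta$ on the net. The functions $\chi,\chi',\chi_\infty,\chi_\infty'$ are $2$-Lipschitz, so both deviations are at most $5\delta$ on $[-2Z,2Z]$.

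Now divide all $\xi_l$ by $\sqrt{m_2}$. The second moment becomes $1$, and the fourth is at most $5$. Let $e(z)$ be the left side of the claimed inequality. Since $\chi_\infty'$, $z\chi_\infty'$ and $z\chi_\infty''$ are bounded, $e=O(\delta)$ on $[-Z,Z]$, with an absolute constant. For small $\delta$ this is at most $\eta z_0^2$, which settles $z_0\le|z|\le Z$. For $|z|\le z_0$, Taylor's formula gives $e(z)\le\frac8{24}z^4+\frac86|z|^3\le\eta z^2$. For $|z|\ge Z$ we have $e(z)\le4\le\eta\sigma^2z^2$. \qed

\section{Proof of Theorem \ref{th:near}}\label{app:near}
Constants here depend only on $p$. Let $\alpha=1/\theta\ge1$, so that $\gamma=2\alpha+1$.

\paragraph{Part 1} Rescale time so that $T=1$. The flow is then $\tau^\alpha f$, with $\tau=(1-t)^+$. Apply \eqref{eq:GL} to $x=(\tau^{\alpha+j})_{j=0}^{r-1}$. We show that $y=\tilde x_0f$ is the required model.

Let $V$ be the complex span of the components of $x$. For $v=c^\top x\in V$, put $e_v=c^\top(x-\tilde x)$. By Lemma \ref{lem:energy}, $\norm{c^\top\tilde x}_2\le\norm v_2$. Hence $\norm{e_v}_2\le2\norm v_2$, and for real $v$,
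\begin{equation}\label{eq:ev}
\norm{e_v}_2^2\le2\inp v{e_v}_2 .
\end{equation}
We must prove $\norm{e_{\tau^\alpha}}_2^2\le Cr^{-\gamma}$. Let $k=\lceil\gamma\rceil$. We may assume $r\ge4k$.

For $u=c^\top x$, the function $c^\top Lx$ is the orthogonal projection of $u'$ onto $V$. So if $u'\in V$, then $e_{u'}=(e_u)'$. Since $e_u(0)=0$, the Laplace transforms satisfy
\begin{equation}\label{eq:lap}
\hat e_{u'}(s)=s\,\hat e_u(s)\qquad(u,u'\in V,\ \operatorname{Re}s>0).
\end{equation}
Below, $s=\delta+\mathrm i\omega$ with $\delta=2^{-r}$.

\emph{Low frequencies.} Let $|\omega|\le r/100$ and $v=\tau^\mu$, where $\mu=\alpha+i$ for an integer $0\le i<2k$. Put $J=r-1-i\ge r/2$. In the manner of the tau method \cite{Lan}, set
\[
u=\sum_{j=0}^{J-1}\frac{(-s)^j\tau^{\mu+j+1}}{(\mu+1)\cdots(\mu+j+1)},\qquad
v_*=\frac{(-s)^J\tau^{\mu+J}}{(\mu+1)\cdots(\mu+J)} .
\]
Then $u,u',v_*\in V$ and $su-u'=v-v_*$. By \eqref{eq:lap}, $\hat e_v(s)=\hat e_{v_*}(s)$. Since $|s|\le r/50$, we have $\norm{v_*}_2\le(e|s|/J)^J\le4^{-J}\le2^{-r}$. Thus
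\begin{equation}\label{eq:low}
|\hat e_v(s)|\le\norm{e_{v_*}}_2/\sqrt{2\delta}\le2\cdot2^{-r/2}.
\end{equation}

\emph{High frequencies.} Let $Q$ be the polynomial of degree less than $2k$ such that $Q$ vanishes to order $k$ at $0$ and $1-Q$ vanishes to order $k$ at $1$. Write $\tau^\alpha=v_1+v_2$, with $v_1=\tau^\alpha Q(\tau)$. The first $k$ derivatives of $v_1$ lie in $V$, so \eqref{eq:lap} gives $\hat e_{v_1}=s^{-k}\hat e_{v_1^{(k)}}$. On $[0,1]$, $v_2$ is $t^k(1-t)^\alpha$ times a polynomial, and $k\ge\alpha+2$. Integrating by parts $\lfloor\alpha\rfloor+1$ times gives the usual endpoint estimate $|\hat v_2(-\delta+\mathrm i\omega)|\le C|\omega|^{-\alpha-1}$.

By Plancherel's theorem,
\[
\inp v{e_v}_2=\frac1{2\pi}\int_\R\overline{\hat v(-\delta+\mathrm i\omega)}\ \hat e_v(\delta+\mathrm i\omega)\,d\omega .
\]
For $v=v_1,v_2$, the range $|\omega|\le r/100$ contributes $O(r2^{-r/2})$, by \eqref{eq:low}. By Cauchy--Schwarz, the remaining range contributes $O(r^{-k})$ for $v_1$ and $O(r^{-\gamma/2})\norm{e_{v_2}}_2$ for $v_2$. Inserting these in \eqref{eq:ev} gives $\norm{e_{v_1}}_2^2+\norm{e_{v_2}}_2^2\le Cr^{-\gamma}$, as required.

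\paragraph{Part 2} We have $\nabla R(f_0)=f_0$. Substitution shows that, until extinction, the flow from $f_\epsilon$ has components $(f_\epsilon)_j\tau^{\alpha+j}$, where
\[
\tau(0)=1,\qquad\tau'=-\theta\Big(1+\epsilon^2\sum_{j=1}^{r-1}(1+j\theta)\tau^{2j}\Big)^{-\theta/2}.
\]
For $\epsilon>0$ its rank is $r$, and $\Lambda=1$. As $\epsilon\to0$, we have $T\to1/\theta$ and $\tau\to(1-\theta t)^+$ uniformly. Hence $\kappa\to1$.

At full rank, the reconstruction \eqref{eq:GL} commutes with invertible linear changes of coordinates. We may therefore compute it from $x=(\tau^{\alpha+j})_j$ and then multiply by $\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. For this $x$, the matrix $\int x'x^\top dt$ does not depend on $\epsilon$, and $G$ converges to its invertible value at $\epsilon=0$. So $\tilde\psi$ converges, uniformly on bounded intervals, to the model of Part 1 for $f_0$. The claim follows from $\ER\le\EI$. \qed

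\end{document}
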